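# Fixed-Coefficient Decentralized Optimization with Constraints: An Exact Square-Root Law for Entrywise Message Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized convex optimization over a strongly connected directed graph, with a private smooth objective and a private constraint set at every agent. We ask which delays can be survived by methods that have fixed linear coefficients and reuse old values when messages are missing. Suppose that in round $k$ each entry of each message may be up to $\tau_k$ rounds old. We prove that some exact method of this kind is uniformly stable under all such delays if and only if
$$\kappa=\sup_{s\ge0}\ \sum_{n\ge1}\Big(\frac{\tau_s+\dots+\tau_{s+n-1}}{n}\Big)^2<\infty .$$
When $\kappa$ is finite, a gradient-projection method with a step size of order $\min\{1,\kappa^{-1/3}\}$ converges. When it is infinite, every exact method of this kind loses uniform stability on problems with two linear subspaces, whatever its memory and message size. For one-round losses with nondecreasing gaps, the threshold is about $\sqrt K$ lossy rounds among the first $K$. We also show that losses of whole messages, at an arbitrarily low positive frequency, can make our method diverge exponentially.

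## 1 Introduction

Suppose that $M$ agents communicate along the edges of a directed graph $\mathcal G$. Agent $v$ alone knows a function $f^v$ and a set $S^v$, and together the agents solve
$$\min_{x\in\mathbb R^m}\ \frac1M\sum_{v=1}^M f^v(x)\qquad\text{s.t.}\quad x\in\bigcap_{v=1}^M S^v.\tag{P}$$
The simplest response to a late or lost message is to continue with an older one. The hope is that successive messages are close, so that little harm is done.

Shahriari-Mehr and Panahi (2024) build the ASY-DAGP algorithm on this idea. They propose to summarize the delays by one number, a *delay response*, and state a convergence guarantee when it is small. Their number depends on the roots of a transfer matrix of the algorithm, its threshold is unspecified, and their condition is only sufficient. This leaves a basic question: which delays can a fixed-step method for (P) tolerate?

We answer this question for entrywise delays. The answer is the number $\kappa$ above, which depends on neither the algorithm nor the graph. We keep the name delay response, although the quantity is different from theirs.

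**Algorithmic contribution:** We prove that every relaxed iteration of a cocoercive operator converges under delays with finite $\kappa$, using a constant step size of order $\min\{1,\kappa^{-1/3}\}$. No randomness or strong convexity is needed, and infinitely many messages may be lost. A form of three-operator splitting realizes this guarantee for (P) on every strongly connected directed graph.

**Theoretical contribution:** We prove that no exact fixed-coefficient method is uniformly stable when $\kappa=\infty$. This covers ASY-DAGP for all parameters with which it converges in the absence of delays. For instance, entrywise losses in rounds $1,8,27,\dots$ can be tolerated, whereas entrywise losses in rounds $1,4,9,\dots$ cannot.

**Paper organization:** Section 2 gives the model and the algorithm. Section 3 states the results, and Section 4 explains the proofs. Section 5 discusses earlier work. Complete proofs are in the supplementary material.

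## 2 Methodology

### 2.1 Problem setup

We make the following assumptions.

1. Each $f^v$ is convex and $L$-smooth, and each $S^v$ is closed and convex.
2. There is a point $x^*$ with $0\in\sum_v\big(\nabla f^v(x^*)+\partial I_{S^v}(x^*)\big)$, where $\partial I_S$ is the normal cone of $S$.
3. The graph is strongly connected, $M\ge2$, and all agents update in rounds $k=0,1,\dots$.
4. An *envelope* is a sequence of nonnegative integers with $\tau_0=0$ and $\tau_{k+1}\le\tau_k+1$. In round $k$, each entry of each message is read with an arbitrary *age* in $\{0,\dots,\tau_k\}$. That is, the receiver uses the value sent that many rounds earlier.

Entrywise ages are the convention of Bertsekas and Tsitsiklis (1989) with scalar blocks. They arise when a long vector is sent in several packets.

**Definition 1 (Fixed-coefficient method).** The state $\Psi$ is a finite list of vectors in $\mathbb R^m$, each owned by one agent. In every round, agent $v$ does the following.

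- It evaluates $\nabla f^v$ once and $x^v=\mathrm P_{S^v}(z^v)$ once, in a fixed order. Each argument is a linear combination of its own vectors and of the earlier answer, if any.
- It sends linear combinations of its vectors and answers to its out-neighbors.
- It replaces its vectors by linear combinations of its vectors, its answers and the messages it reads.

The coefficients are scalars. They may depend on $\mathcal G$, $L$ and the envelope, but not on the round, the dimension, the instance or the realized ages.

A *test instance* has all $f^v=0$, linear subspaces $S^1,S^2$, and $S^v=\mathbb R^m$ for $v\ge3$. Write $n^v=z^v-x^v$. For $m=1$, regard $n=(n^1,n^2)$ as a free input. An undelayed round is then a linear map $(\Psi,n)\mapsto\Psi^+$, and a *steady state* is a pair with $\Psi^+=\Psi$.

**Definition 2 (Exact method).** A fixed-coefficient method is *exact* if the following hold.

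- (E1) For some $\mu_1,\mu_2>0$, the values $(x^1,x^2,n^1,n^2)$ in steady states are precisely those with $x^1=x^2$ and $n^1/\mu_1+n^2/\mu_2=0$.
- (E2) Without delays, the state converges on every test instance, from every initial state.

Condition (E1) says that fixed points encode the optimality condition, with multipliers $n^v/\mu_v$. It is a form of the fixed-point encoding property of Ryu (2020). ASY-DAGP with equal computation speeds and at most one message per buffer fits Definition 1. With Laplacian gossip matrices, its fixed-point equations give (E1).

**Definition 3 (Tolerance).** A method *tolerates* $\tau$ if there is a constant $C$ such that
$$\|\Psi_k-\Psi_*\|\le C\|\Psi_s-\Psi_*\|\qquad(k\ge s).$$
This must hold for every instance, fixed point $\Psi_*$, starting round $s$, initial state $\Psi_s$, and choice of ages at most $\min\{\tau_k,k-s\}$.

### 2.2 Relay splitting algorithm

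Choose a tree on the agents. Its edges need not be links of $\mathcal G$. For each tree edge $\{u,v\}$, join a directed path from $u$ to $v$ and one from $v$ to $u$ into a closed walk. Give each position of this walk a register in $\mathbb R^m$, owned by the agent at that position. The two registers where the paths begin are *ports*, and the others are *relays*. The state $\Psi$ lists all registers.

Let $\Pi$ shift the contents of each walk forward by one position. Let $\mathcal C$ consist of the states in which, for every $v$, all ports of $v$ hold the same point of $S^v$. Put $\Phi(\Psi)=\sum_vf^v(z^v)$, where $z^v$ is the mean of the $d_v$ ports of $v$.

**Algorithm 1.** Fix $0<\mu\le1/L$ and $0<\alpha\le1$, and repeat
$$X_k=\mathrm P_{\mathcal C}(\Psi_k),\qquad B_k=2X_k-\Psi_k-\mu\nabla\Phi(X_k),$$
$$\Psi_{k+1}=\Psi_k-\frac\alpha2\Big(X_k-\frac{B_k+\Pi\hat B_k}{2}\Big).$$
Here $B_k$ is the list of messages, and $\hat B_k$ is its possibly delayed copy.

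The projection sets each port of $v$ to $x^v=\mathrm P_{S^v}(z^v)$ and leaves the relays unchanged. Only $\Pi$ requires communication, so this is a fixed-coefficient method.

## 3 Convergence guarantees

**Definition 4 (Delay response).** For a nonnegative sequence $\sigma$, let
$$\kappa(\sigma)=\sup_{s\ge0}\sum_{n\ge1}\Big(\frac1n\sum_{k=s}^{s+n-1}\sigma_k\Big)^2 .$$

**Theorem 1 (Tolerable delays).** Under Assumptions 1–4, an envelope $\tau$ is tolerated by some exact fixed-coefficient method if and only if $\kappa(\tau)<\infty$.

The two directions follow from the next two theorems. An operator $F$ is *1-cocoercive* if $\langle Fy-Fy',y-y'\rangle\ge\|Fy-Fy'\|^2$ for all $y,y'$.

**Theorem 2 (Rates of convergence).** Let $F$ be 1-cocoercive on a Euclidean space, with $F\Psi_*=0$. Suppose that, for an envelope $\tau$ and some $\gamma\ge1$,
$$\Psi_{k+1}=\Psi_k-\alpha(F\Psi_k+\varepsilon_k),\qquad \|\varepsilon_k\|\le\gamma\sum_{j=k-\tau_k}^{k-1}\|\Psi_{j+1}-\Psi_j\|.\tag{1}$$
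There is an absolute constant $c_1>0$ with the following property. If $0<\alpha\le1$ and $(\gamma\alpha)^3\kappa(\tau)\le c_1$, then $\Psi_k$ converges to a zero of $F$. Moreover, with $R=\|\Psi_0-\Psi_*\|$,
$$\sup_k\|\Psi_k-\Psi_*\|\le2R,\qquad \sum_{k\ge0}\|F\Psi_k\|^2\le\frac{4R^2}{\alpha}.\tag{2}$$
Algorithm 1 is exact and satisfies (1) with $\gamma=1$. For these step sizes, its local iterates converge to a common solution of (P). At some round $k<K$, the squared consensus and feasibility gaps are $O(1/(\alpha K))$, and the optimality gap is $O(1/\sqrt{\alpha K})$.

Here the three gaps are $\max_{u,v}\|x^u-x^v\|$, $\max_{u,v}\operatorname{dist}(x^u,S^v)$ and $|\sum_v(f^v(x^v)-f^v(x^*))|$. The implied constants do not depend on $\alpha$, $K$ or the delays.

**Theorem 3 (Lower bound for every exact method).** For each exact fixed-coefficient method there is $c>0$ with the following property. Let $\Lambda$ be any set of rounds, and let $s,J\ge0$. There are a test instance, a state with $\|\Psi_s\|\le1$, and entrywise ages in $\{0,1\}$ that vanish outside $\Lambda$, such that
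$$\liminf_{k\to\infty}\|x^1_k\|^2\ \ge\ c\sum_{j=0}^J\min\Big\{1,\frac{|\Lambda\cap(s,s+4^j]|}{2^j}\Big\}^2.\tag{3}$$
Consequently, the method tolerates no envelope with $\kappa(\tau)=\infty$.

**Theorem 4 (Loss of whole messages).** There are absolute constants $c,g_0>0$ with the following property. Run Algorithm 1 on the bidirectional path $1-2-3$, using its edges as the tree and as the routes. For every $\alpha\in(0,1]$ and integer $g\ge g_0$, there are a test instance in $\mathbb R^2$, a unit initial state, and losses of whole messages on one link, only at multiples of $g$, such that
$$\|\Psi_K\|\ge c\exp(c\,\alpha^3K/g^2)\qquad\text{for all }K.$$

**Remark 1 (The square-root law).** Let $\tau_k=1$ at rounds $k_1<k_2<\cdots$ and $\tau_k=0$ otherwise. Suppose the gaps $g_j=k_{j+1}-k_j$ are nondecreasing. Then
$$\kappa(\tau)\asymp1+\sum_j1/g_j .$$
Indeed, the supremum is attained at $s=k_1$. From there, the number of lossy rounds is within one of the partial sums of the sequence that equals $1/g_j$ throughout the $j$th gap. This sequence is nonincreasing. By Hardy's inequality, its Cesàro means have an $\ell_2$ norm between one and two times its own.

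For $g_j=\lceil j^p\rceil$, about $K^{1/(1+p)}$ of the first $K$ rounds are lossy. This envelope is tolerable exactly when $p>1$.

**Remark 2 (The cube root).** Permit one-round losses at the multiples of $g$ up to round $K\ge g$. Then $\kappa\asymp1+K/g^2$. By Theorems 2 and 4, the amplification is at most 2 when $\alpha^3\kappa$ is small, and can be exponential in $\alpha^3\kappa$ when it is large. Hence the exponent $1/3$ in the step size cannot be improved, even for whole messages.

**Remark 3 (Scope).** Theorem 3 remains true for packets of any fixed size, since each coordinate can be repeated to fill a packet. If the series in (3) diverges for $s=0$, a direct sum of rescaled instances gives a single problem in $\ell_2$ with unbounded iterates.

We do not claim that Theorem 1 holds when only whole messages can be delayed, or that ASY-DAGP satisfies (1). Methods that wait, or whose coefficients respond to the realized delays, are outside Definition 1. The lower bounds concern worst-case losses, so they do not conflict with good behavior under independent random losses.

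## 4 Proof outline of Theorem 1

A stale message causes an error proportional to the speed of the iteration. Theorem 2 therefore reduces to the following statement about relative errors.

**Proposition 1.** Let $F$, $\Psi_*$ and $R$ be as in Theorem 2, let $0<\alpha\le1$, and suppose
$$\Psi_{k+1}=\Psi_k-\alpha F\Psi_k+e_k,\qquad\|e_k\|\le\alpha\sigma_k\|F\Psi_k\|.$$
If $\alpha\kappa(\sigma)\le c_0$, an absolute constant, then $\sum_k\|e_k\|\le R$, the bounds (2) hold, and $\Psi_k$ converges to a zero of $F$.

Without errors, the residual $\|F\Psi_k\|$ is nonincreasing, so it cannot concentrate on the lossy rounds. Errors destroy this monotonicity. The main step, in Appendix A, shows that their effects at different time scales add in squares. A maximal inequality then closes the estimate.

For Theorem 3, exactness forces a method to accumulate both the consensus error and the sum of the multipliers. On two lines at a small angle, these quantities oscillate at some speed $\theta$ for about $\theta^{-2}$ rounds. Exactness also forces some message to carry this oscillation. Each loss can then displace the limit by order $\theta$, so $N$ losses within $K$ rounds give a displacement of order $N/\sqrt K$. Appendix B makes the displacements from all scales point in one direction.

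## 5 Related works

**Synchronous iterations with errors:** Rockafellar (1976) allows summable relative errors in the proximal point method, and Han and He (2001) allow square-summable ones. A constant relative error can cause divergence (Solodov and Svaiter, 1999). Hardy's inequality gives $\kappa(\sigma)\le4\sum_k\sigma_k^2$, so Proposition 1 covers square-summable errors after finitely many steps. It also allows infinitely many errors of a fixed relative size, as message loss requires.

Algorithm 1 is an instance of the splitting of Davis and Yin (2017). Pairs of nearly parallel lines, and their direct sums, are standard slow examples for Douglas–Rachford splitting (Davis and Yin, 2016). We use them against all exact fixed-coefficient methods.

**Asynchronous iterations:** Classical deterministic guarantees use contraction or nonexpansiveness in a maximum norm (Chazan and Miranker, 1969; Tseng et al., 1990). For Euclidean nonexpansive maps, Peng et al. (2016) and Hannah and Yin (2018) rely on random block selection. The decentralized methods of Wu et al. (2018) and Bastianello et al. (2021) use random activations or losses. The registers of Algorithm 1 follow the edge variables of the latter.

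Latafat and Patrinos (2022) treat bounded delays under additional smoothness or strong convexity conditions. Tian et al. (2020) handle bounded delays for smooth unconstrained problems. Wu et al. (2023) obtain delay-free step sizes for methods that converge to a penalized solution and hence are not exact.

The closest work is that of Shahriari-Mehr and Panahi (2024), which extends their synchronous DAGP method (2022). The question of measuring delays by a single response comes from there. We know of no earlier necessary and sufficient condition on the envelope for this class of methods.

## 6 Conclusion

For exact fixed-coefficient methods with local constraints, the tolerable envelopes of entrywise delays are precisely those with finite delay response. For regularly thinning losses, the threshold is about $\sqrt K$ lossy rounds. More memory, longer messages and smaller constant steps cannot move it. Exact criteria for whole-message delays and for unequal computation speeds remain open.

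# Supplementary Material

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute in Appendices A and C, and depend only on the method in Appendix B.

## A Convergence analysis

Steps one to four prove Proposition 1. Write $r_k=\|F\Psi_k\|$ and $\sigma(I)=\sum_{k\in I}\sigma_k$.

### Step one: comparing with an error-free run

Let $y_{j+1}=y_j-\alpha u_j$ for $j\ge l$, where $u_j=Fy_j$. Cocoercivity gives $-\alpha\langle u_{j+1}-u_j,u_j\rangle\ge\|u_{j+1}-u_j\|^2$. Since $\alpha\le1$,
$$\|u_{j+1}-u_j\|^2\le\alpha\omega_j,\qquad\omega_j:=\|u_j\|^2-\|u_{j+1}\|^2.\tag{4}$$
Put $d_j=\Psi_j-y_j$ and $w_j=F\Psi_j-u_j$. Then $d_{j+1}=d_j-\alpha w_j+e_j$ and $\|d_j-\alpha w_j\|^2\le\|d_j\|^2-\alpha\|w_j\|^2$. Induction and the triangle inequality give
$$\Big(\|d_k\|^2+\alpha\sum_{j=l}^{k-1}\|w_j\|^2\Big)^{1/2}\le\|d_l\|+\sum_{j=l}^{k-1}\|e_j\|.\tag{5}$$

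### Step two: one time scale

**Lemma 1.** Let $h\ge1$ and $E=\sum_{i=l}^{l+2h-1}\|e_i\|$. Some $j\in[l+h,l+2h)$ satisfies
$$r_j^2\le r_l^2+\frac{12Er_l+38E^2}{\alpha h}.$$

*Proof.* Take $y_l=\Psi_l$, so that $\|u_j\|\le r_l$ by (4). Set $t_j=l+2h-j$. Unmarked sums run over $j\in[l+h,l+2h)$. We bound the three terms of
$$\sum t_jr_j^2=\sum t_j\|u_j\|^2+2\sum t_j\langle u_j,w_j\rangle+\sum t_j\|w_j\|^2 .$$
The weights after index $j$ sum to at least $t_{j+1}^2/2$. Hence the first term is at most $r_l^2\sum t_j-\frac12\sum t_{j+1}^2\omega_j$. By (5), the third is at most $hE^2/\alpha$.

For the second term, let $P_j=\sum_{i=l+h}^jw_i$. We have $\alpha P_j=d_{l+h}-d_{j+1}+\sum_{i=l+h}^je_i$, so $\|P_j\|\le3E/\alpha$. Summation by parts and (4) give
$$\begin{aligned}2\sum t_j\langle u_j,w_j\rangle&=2\sum\langle u_j+t_{j+1}(u_j-u_{j+1}),P_j\rangle\\&\le\frac{6hEr_l}{\alpha}+\sum\frac{6E}{\sqrt\alpha}\,t_{j+1}\sqrt{\omega_j}\\&\le\frac{6hEr_l+18hE^2}{\alpha}+\frac12\sum t_{j+1}^2\omega_j .\end{aligned}$$
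The terms containing $\omega_j$ cancel. Divide by $\sum t_j\ge h^2/2$. ∎

### Step three: all time scales

**Lemma 2.** For $k\ge l$, let
$$E_n=\sum_{\max(l,k-n)\le i<k}\|e_i\|,\qquad W_k=\frac1\alpha\sum_{n\ge1}\frac{E_n^2}{n^2}.$$
Then $r_k\le r_l+C\sqrt{W_k}$.

*Proof.* Assume $k>l$. Start with $j_0=l$ and write $n_i=k-j_i$. While $n_i\ge2/\alpha$, apply Lemma 1 at $j_i$ with $h=\lfloor n_i/2\rfloor\ge n_i/3$. This produces $j_{i+1}$ with $1\le n_{i+1}\le2n_i/3$ and
$$r_{j_{i+1}}^2\le(r_{j_i}+b_i)^2+a_i,\qquad a_i=\frac{CE_{n_i}^2}{\alpha n_i},\quad b_i=\frac{CE_{n_i}}{\alpha n_i}.$$
By induction, the last index $j$ satisfies $r_j\le r_l+\sum b_i+(\sum a_i)^{1/2}$.

The intervals $[n_i,3n_i/2)$ are disjoint, and the sum of $n^{-2}$ over each is at least $1/(3n_i)$. Since $E_n$ is nondecreasing, $\sum a_i\le CW_k$. Also $\sum1/(\alpha n_i)\le3/2$, so Cauchy–Schwarz gives $\sum b_i\le C\sqrt{W_k}$.

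Finally, $n=k-j<2/\alpha$. Since $F$ is 1-Lipschitz, (4) and (5) give $r_k\le r_j+E_n$. Moreover, $E_n^2\le\alpha nW_k\le2W_k$. ∎

### Step four: summing the errors

Fix a finite interval $I$ beginning at $l$, and temporarily set $\sigma$ to zero outside $I$. When $\sigma_i>0$, let $r_i^*$ be the largest $\sigma$-weighted average of $r$ over an interval beginning at $i$.

The one-sided maximal operator has norm at most 2 on $L^2(\mathbb R)$ (Hardy and Littlewood, 1930). Apply this to the step function with value $r_i$ on consecutive intervals of lengths $\sigma_i$. It gives $\sum\sigma_i(r_i^*)^2\le4\sum\sigma_ir_i^2$.

For $k\in I$, expand $E_n^2$ according to the earlier of its two indices:
$$E_n^2\le2\alpha^2\sum_{k-n\le i<k}\sigma_ir_i\,r_i^*\,\sigma([i,i+n)).$$
Multiplying by $\sigma_k/(\alpha n^2)$, summing, and using Cauchy–Schwarz twice yields
$$\sum_{k\in I}\sigma_kW_k\le2\alpha\sum_i\sigma_ir_ir_i^*\sum_{n\ge1}\frac{\sigma([i,i+n))\,\sigma((i,i+n])}{n^2}\le4\alpha\kappa(\sigma)\sum_{i\in I}\sigma_ir_i^2 .$$
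For small $c_0$, Lemma 2 now implies $\sum_{k\in I}\sigma_kr_k^2\le C\sigma(I)r_l^2$. Therefore
$$\sum_{k\in I}\|e_k\|\le C\alpha\,\sigma(I)\,r_l.\tag{6}$$

Fix $K$. For each $j\ge1$ with $2^j<K$, choose $l\in[2^{j-1},2^j)$ minimizing $r_l$. By (6), the errors in $[2^j,2^{j+1})$ have total norm at most
$$C\alpha\,\frac{\sigma([0,2^{j+1}))}{2^{j/2}}\Big(\sum_{2^{j-1}\le k<2^j}r_k^2\Big)^{1/2}.$$
Definition 4 gives $\sum_j2^{-j}\sigma([0,2^{j+1}))^2\le C\kappa(\sigma)$. For rounds 0 and 1, use $\sigma_k^2\le\kappa(\sigma)$. Thus $\mathcal E=\sum_{k<K}\|e_k\|$ satisfies
$$\mathcal E\le C\sqrt{\alpha\kappa(\sigma)}\,\Big(\alpha\sum_{k<K}r_k^2\Big)^{1/2}\le C\sqrt{c_0}\,(R+\mathcal E).$$
The last inequality is (5) with $y_j=\Psi_*$. For small $c_0$ we obtain $\mathcal E\le R$, and (5) gives (2).

In particular $r_k\to0$, and the bounded sequence $\Psi_k$ has a cluster point that is a zero of $F$. Apply (5) at this zero, with $l$ tending to infinity along the corresponding subsequence. Since the errors are summable, the whole sequence converges. This proves Proposition 1. ∎

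### Step five: from delays to relative errors

If $\tau_k=h$, then $\tau_j\ge h/2$ in the $\lfloor h/2\rfloor+1$ rounds ending at $k$. Hence $\kappa(\tau)\ge h^3/8$. For small $c_1$, it follows that $4\gamma\alpha\tau_k\le1$ for all $k$.

We claim that
$$\|\varepsilon_k\|\le4\gamma\alpha\tau_kr_k\le r_k.$$
This is clear when $\tau_k=0$. Otherwise, assume it for all $j<k$. Then $\|\Psi_{j+1}-\Psi_j\|\le2\alpha r_j$, and so $r_{j+1}\ge(1-2\alpha)r_j$. Since $(1-2\alpha)^{\tau_k}\ge1/2$, we have $r_j\le2r_k$ for $k-\tau_k\le j<k$. Substitution in (1) proves the claim.

Proposition 1 applies with $\sigma_k=4\gamma\alpha\tau_k$, because $\alpha\kappa(\sigma)\le16c_1$.

### Step six: applying the result to Algorithm 1

Davis and Yin (2017, Proposition 2.1) show the following. If $J_1,J_2$ are firmly nonexpansive and $H$ is 1-cocoercive, then $I-J_2+J_1(2J_2-I-HJ_2)$ is averaged, and hence nonexpansive.

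Take $J_1=(I+\Pi)/2$, $J_2=\mathrm P_{\mathcal C}$ and $H=\mu\nabla\Phi$. Then
$$F\Psi=\tfrac12\big(X-\tfrac12(B+\Pi B)\big)$$
is 1-cocoercive. The delay error is $\varepsilon_k=\Pi(B_k-\hat B_k)/4$. Each entry of $B_k-\hat B_k$ is a sum of at most $\tau_k$ recent increments, and $\Psi\mapsto B$ is 2-Lipschitz. So (1) holds with $\gamma=1$.

Let $r=\|F\Psi\|$. At a relay, $X_i=B_i=\Psi_i$, and therefore $B_i-(\Pi B)_i=O(r)$. For the two ports $i,i'$ of a walk, it follows that both $X_i$ and $X_{i'}$ equal $(B_i+B_{i'})/2+O(r)$.

The sum of $X_i-B_i$ over the ports of $v$ is $\mu g^v$, where
$$g^v=\nabla f^v(x^v)+\frac{d_v}{\mu}(z^v-x^v)\in\nabla f^v(x^v)+\partial I_{S^v}(x^v).$$
Consequently,
$$x^u-x^v=O(r),\qquad\sum_vg^v=O(r).\tag{7}$$
Thus zeros of $F$ give solutions of (P).

Conversely, take $x^*$ and vectors $g_*^v\in\nabla f^v(x^*)+\partial I_{S^v}(x^*)$ that sum to zero. On a tree there are port values with $y_i=-y_{i'}$ whose sum at agent $v$ is $\mu g_*^v$. Set each port of $v$ to $x^*+y_i-\mu\nabla f^v(x^*)/d_v$, and let the following relays hold $B_i=x^*-y_i$. This state is a zero of $F$.

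The same two computations with free inputs $n$ give (E1), with $\mu_v=1/d_v$. The case $\tau=0$ gives (E2).

Finally, convexity gives
$$\sum_v\langle g_*^v,x^v-x^*\rangle\le\sum_v\big(f^v(x^v)-f^v(x^*)\big)\le\sum_v\langle g^v,x^v-x^*\rangle .$$
Both sides are $O(r)$ by (7) and the boundedness of the state. By (2), some $k<K$ has $r_k^2\le4R^2/(\alpha K)$. This proves Theorem 2.

A run started at round $s$ has the envelope $\min\{\tau_{s+k},k\}$, whose response is at most $\kappa(\tau)$. Hence Algorithm 1 tolerates $\tau$ with $C=2$. ∎

## B Proof of Theorem 3

### Step one: the slow oscillation

Begin with the undelayed scalar system with free input $n$. Let $\mathcal N$ consist of the states that are steady with $n=0$ and $x^1=x^2=0$. Let $\mathcal N^*$ consist of the linear functionals of the state that are conserved for every input. By (E1), the steady states have dimension $\dim\mathcal N+2$. Rank–nullity gives $\dim\mathcal N^*=\dim\mathcal N$.

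For two distinct lines in $\mathbb R^2$, (E1) shows that the fixed states are $\mathcal N\otimes\mathbb R^2$. By (E2), the eigenvalue 1 is semisimple. Its left eigenspace is therefore $\mathcal N^*\otimes\mathbb R^2$, and $\mathcal N^*$ pairs nondegenerately with $\mathcal N$.

The scalar state space thus splits as $\mathcal N\oplus\mathcal U$, where $\mathcal U$ is the common kernel of $\mathcal N^*$. Without delays, the $\mathcal N$-component is constant and affects neither the $\mathcal U$-component nor $z^1,z^2$.

In $\mathcal U$ there is a unique steady state $p$ with $x^1=x^2=1$ and $n=0$. There is also a unique steady state $p'$ with $x^1=x^2=0$ and $n=(\mu_1,-\mu_2)$.

Let $A$ and $A'$ be the iteration matrices for $S^1=S^2=\mathbb R$ and for $S^1=S^2=\{0\}$. On $\mathcal U$, each has a simple eigenvalue 1, with eigenvector $p$ or $p'$, respectively. By (E2), all other eigenvalues lie in the open unit disc.

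A linear function of $(\Psi,n)$ that vanishes on all steady states is a linear function of $\Psi^+-\Psi$. Hence there are functionals $\ell,\ell'$, vanishing on $\mathcal N$, with
$$\ell(\Psi^+-\Psi)=\frac{n^1}{\mu_1}+\frac{n^2}{\mu_2},\qquad\ell'(\Psi^+-\Psi)=x^1-x^2.\tag{8}$$
They are nonzero left eigenvectors of $A$ and $A'$, so $\ell p\ne0$ and $\ell'p'\ne0$. Under $A$, the iterate $x^1$ converges to $\ell\Psi/\ell p$.

Now take orthonormal vectors $q',q$, and let
$$S^1=\operatorname{span}(q'),\qquad S^2=\operatorname{span}(q'\cos\phi+q\sin\phi).$$
At $\phi=0$ the iteration matrix $T$ is $A\oplus A'$. For small $\phi$, it has an invariant plane within $O(\phi)$ of $\operatorname{span}(p\otimes q',p'\otimes q)$. The rest of its spectrum on $\mathcal U\otimes\mathbb R^2$ stays in a fixed disc of radius less than one.

On this plane, use the coordinates $\xi=\langle\ell\Psi,q'\rangle/\ell p$ and $\eta=\langle\ell'\Psi,q\rangle/\ell'p'$. Since $x^v\in S^v$ and $n^v\perp S^v$, (8) gives, for unit states,
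$$\xi^+-\xi=\frac{\phi\,\eta}{\ell p}+O(\phi^2),\qquad\eta^+-\eta=-\frac{\phi\,\xi}{\ell'p'}+O(\phi^2).$$
If $\ell p\cdot\ell'p'<0$, there is an eigenvalue larger than one, contrary to (E2). So the product is positive.

Put $\theta=\phi/\sqrt{\ell p\cdot\ell'p'}$. On the plane, $T$ has eigenvalues $1\pm\mathrm i\theta+O(\theta^2)$, with a uniformly well-conditioned eigenbasis. Their modulus lies in $[1-C\theta^2,1]$. Therefore, for a fixed $\rho\in[1/2,1)$ and all $t\ge0$,
$$\|T^t(T-I)\|\le C(\theta+\rho^t),\qquad\|A^t(A-I)\|\le C\rho^t.\tag{9}$$

### Step two: a message that carries the oscillation

Call one transmitted vector on one link a *channel*. Let $b_h$ be the column of coefficients with which channel $h$ enters $\Psi^+$, and let $m_h$ be its value in the steady state $p'$. Let $\lambda$ be the contribution of agent 1's local terms to $\ell(\Psi^+-\Psi)$ in that steady state. Since agent 1's state does not change,
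$$\lambda+\sum_{h\text{ into }1}(\ell b_h)m_h=0.$$
Now keep agent 1's state and input, and set all other states and inputs to zero. Then (8) gives
$$\lambda+\sum_{h\text{ out of }1}(\ell b_h)m_h=1.$$
Hence some channel has $(\ell b_h)m_h\ne0$. Fix it, write $b=b_h$, and let $\Delta_k$ be its message in round $k$ minus its message in round $k-1$.

On the invariant plane, $\langle q,\Delta_k\rangle=m_h(\eta_k-\eta_{k-1})+O(\theta^2)$. Consider the two undelayed runs started at round $s$ from $(\xi,\eta)=(1,0)$ and $(0,1)$. By the eigenvalue description in Step one, their increments have norm at most $C\theta$. For small $\theta$, their message increments also satisfy
$$|\langle q,\Delta_k^{(1)}\rangle|+|\langle q,\Delta_k^{(2)}\rangle|\ge c\theta\qquad(1\le k-s\le\theta^{-2}).\tag{10}$$

### Step three: the instance and the delays

Fix a small $\theta_0\le1$. For $0\le j\le J$, put
$$\theta_j=\theta_02^{-j},\qquad u_j=\min\{2^j,|\Lambda\cap(s,s+4^j]|\},\qquad\nu_j=u_j-u_{j-1},$$
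with $u_{-1}=0$. List $\Lambda\cap(s,\infty)$ in increasing order, and let $\Lambda_j$ consist of its elements numbered $u_{j-1}+1,\dots,u_j$. The groups $\Lambda_j$ are ordered in time. They satisfy $\Lambda_j\subset(s,s+\theta_j^{-2}]$ and $\theta_ju_j\le1$.

Identify $\mathbb R^m$, for $m=4^{J+1}$, with the functions of independent uniform signs $(q_j,q_j')_{0\le j\le J}$. Normalize the inner product by averaging, which does not affect ratios of norms. The functions $\mathbf 1,q_j,q_j'$ are orthonormal.

In plane $j$, spanned by $q_j,q_j'$, let $S^1,S^2$ be the two lines with parameter $\theta_j$. Let both subspaces contain the orthogonal complement of all these planes. From now on, $T$ denotes the iteration matrix of this instance. On the complement, it acts as $A$.

We first allow fractional delays. In round $k\in\Lambda_j$, subtract the entrywise product $a_k\Delta_k$ from the message on the chosen channel, where
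$$a_k=\tfrac\delta2(1+\varsigma_kq_j),\qquad\varsigma_k\in\{-1,1\},$$
and $\delta\le1$ is a small constant. This adds the error $e_k=-b\otimes(a_k\Delta_k)$ to the state.

The quantity $\chi=\langle\ell\Psi,\mathbf 1\rangle$ is conserved by $T$. In round $k\in\Lambda_j$, it changes by
$$-\tfrac\delta2(\ell b)\,\langle\mathbf 1+\varsigma_kq_j,\Delta_k\rangle.\tag{11}$$

For each $i$, (10) provides an initial state in plane $i$, of norm at most $C$, whose undelayed run has $\sum_{k\in\Lambda_i}|\langle q_i,\Delta_k\rangle|\ge c\theta_i\nu_i$. Choose the signs on $\Lambda_i$ to make (11) nonnegative along that run. This fixes one delay pattern for all $i$.

### Step four: the effect of one scale

Start the delayed iteration from the chosen state in plane $i$. If we evaluate (11) on the undelayed run, the group $\Lambda_i$ contributes at least $c\delta\theta_i\nu_i$. The other groups contribute zero by orthogonality. It remains to bound the effect of the difference between the two runs.

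Let $Q_j$ be the operator that averages over all signs with index less than $j$. It commutes with $T$, with the map from states to messages, and with multiplication by $a_k$ for $k\in\Lambda_j$. Also, (11) depends only on $Q_j\Delta_k$.

For $k\in\Lambda_j$, put $\tilde e_k=Q_je_k$, and let $E=\sum_k\|\tilde e_k\|$. The increments $\Psi_k-\Psi_{k-1}$ of the two runs differ by
$$e_{k-1}+\sum_{l<k-1}T^{k-2-l}(T-I)e_l .$$
Let $V_k$ be the norm of the image of this vector under $Q_j$. We use three facts.

- Since the groups are ordered in time, $Q_je_l=Q_j\tilde e_l$ for $l<k$.
- The operator $Q_j$ annihilates all planes with index less than $j$.
- For $j'\ne i$, the run does not depend on $(q_{j'},q'_{j'})$ before the group $\Lambda_{j'}$ begins. Earlier errors therefore have no component in plane $j'$.

Together with (9), these give
$$V_k\le C\sum_{l<k}\|\tilde e_l\|\Big(\rho^{k-1-l}+\theta_j\,1_{\{l\in\Lambda_j\}}+\theta_i\,1_{\{j\le i\}}\Big).$$
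Summing over all groups, and using $\theta_j\nu_j\le1$ and $\theta_iu_i\le1$, we obtain $\sum_kV_k\le CE$.

After applying $Q_j$, the undelayed increment has norm at most $C\theta_i1_{\{j\le i\}}$. Thus
$$E\le C\delta\Big(\theta_iu_i+\sum_kV_k\Big)\le C\delta(\theta_iu_i+E).$$
For small $\delta$, this gives $E\le C\delta\theta_iu_i$. The difference between the runs changes the sum of (11) by at most $C\delta\sum_kV_k$. Since $\chi$ starts at zero, its final value satisfies
$$\chi_i\ge c\delta\theta_i\nu_i-C\delta^2\theta_iu_i.\tag{12}$$

### Step five: adding the scales

Let $U=(\theta_iu_i)_i$ and $D=(\theta_i\nu_i)_i$. If $U=0$, there is nothing to prove. Otherwise, $D_i=U_i-U_{i-1}/2$ gives $\|D\|\ge\|U\|/2$.

Combine the initial states with coefficients $D_i/\|D\|$. They are orthogonal, so the combination has norm at most $C$. By linearity and (12), for small $\delta$ its final value of $\chi$ is at least
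$$c\delta\|D\|-C\delta^2\|U\|\ge c'\|U\|.$$

For this initial state, the final value of $\chi$ is affine in each vector $a_k\in[0,1]^m$ separately. We may therefore replace these vectors, one at a time, by vectors in $\{0,1\}^m$ without decreasing it. The result is a pattern of ages zero and one.

After the last delay, $\langle x^1_k,\mathbf 1\rangle$ converges to $\chi/\ell p$. Rescaling the initial state proves (3).

Finally, suppose that the method tolerates $\tau$, and take $\Lambda=\{k:\tau_k\ge1\}$. Zero is a fixed point of every test instance. So (3) gives a constant $G$ such that, for every $s$,
$$\sum_j\min\{1,\beta_j\}^2\le G,\qquad\beta_j=2^{-j}|\Lambda\cap(s,s+4^j]|.$$
Since $\beta_{j+1}\ge\beta_j/2$, every $\beta_j$ is at most $2^G$. Hence $\sum_j\beta_j^2\le4^GG$. Grouping the terms of Definition 4 by powers of four gives $\kappa(1_\Lambda)<\infty$.

A value $\tau_k=h$ forces $h$ consecutive rounds to belong to $\Lambda$, so $h\le\kappa(1_\Lambda)$. Therefore $\kappa(\tau)\le\kappa(1_\Lambda)^3<\infty$. This proves Theorem 3 and, with Appendix A, Theorem 1. ∎

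## C Proof of Theorem 4

### Step one: the instance

Let $\mathrm e_1,\mathrm e_2$ be the standard basis of $\mathbb R^2$. Take $S^2=\operatorname{span}(\mathrm e_1)$ and $S^3=\mathbb R^2$, and let $S^1$ be a line at a small angle $\phi$ to $S^2$.

The state consists of the four ports $(\Psi^{12},\Psi^{21},\Psi^{23},\Psi^{32})$, where the first index is the owner. With $a=\alpha/4$, the undelayed iteration is
$$T=(1-a)I+aN,\qquad N=\Pi(2\mathrm P_{\mathcal C}-I).$$
The matrix $N$ is orthogonal. At $\phi=0$, its fixed space is spanned by
$$Y_1=\tfrac12(\mathrm e_1,\mathrm e_1,\mathrm e_1,\mathrm e_1),\qquad Y_2=\tfrac1{\sqrt2}(\mathrm e_2,-\mathrm e_2,0,0),$$
and its other eigenvalues belong to $\{-1,\pm\mathrm i\}$.

For small $\phi\ne0$, the solution and the multipliers are zero, so $N$ has no nonzero fixed vector. It therefore rotates a plane close to $\operatorname{span}(Y_1,Y_2)$ by an angle $\vartheta>0$, which tends continuously to zero with $\phi$. Choose $\phi$ so that $\vartheta=c_2a/g$, where $c_2$ is a small constant.

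On this plane, $T$ rotates by $a\vartheta(1+O(\vartheta))$ and multiplies norms by at least $e^{-a\vartheta^2}$. On the orthogonal complement, $\|T\|\le1-a/3$.

Write $\Psi_k=w_k+y_k$ for these two components. Let $\psi_k$ be the angle of $w_k$, measured from the projection of $Y_1$ in the direction of rotation. At each positive multiple $k$ of $g$, lose the message from agent 3 to agent 2 exactly when $\sin2\psi_k\ge1/2$.

A loss adds $-aH(\Psi_k-\Psi_{k-1})$, where $H$ copies register $32$ to position $23$ and returns zero elsewhere. The compression of $H$ to the rotating plane tends to $Y_1Y_1^T/4$ as $\phi\to0$.

### Step two: the complementary component stays small

Fix a small constant $\zeta>0$, and set $g_0=2+3/\zeta$. We claim that $\|y_{k-1}\|\le\zeta\vartheta\|w_k\|$ at every positive multiple $k$ of $g$, if we start with $y_0=0$ and $\|w_0\|=1$.

The claim holds at $k=g$. If it holds at $k$, then, with $\mathsf J$ denoting a quarter turn,
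$$\|\Psi_k-\Psi_{k-1}-a\vartheta\mathsf Jw_k\|\le(2\zeta+O(\vartheta))\,a\vartheta\|w_k\|.\tag{13}$$
A loss therefore adds at most $2a^2\vartheta\|w_k\|$ in norm. With $t=(g-2)a/3$,
$$\|y_{k+g-1}\|\le\frac{\zeta+2a^2}{1+t}\,\vartheta\|w_k\|,\qquad\|w_{k+g}\|\ge(1-3a^2\vartheta)\|w_k\|.$$
We have $2a^2\le\zeta t/2$. For small $c_2$, we also have $t/(2+2t)\ge a/12\ge3a^2\vartheta$. These inequalities give the claim at $k+g$.

### Step three: growth

By (13), a loss increases $\log\|w\|$, relative to an undelayed step, by
$$a^2\vartheta\Big(\tfrac18\sin2\psi_k+O(\zeta)+o(1)\Big)\ge\frac{a^2\vartheta}{20},$$
provided $\zeta$ and $c_2$ are small. The damping over $g$ rounds is at most $ga\vartheta^2=c_2a^2\vartheta$.

Between successive multiples of $g$, the angle advances by an amount in $[ga\vartheta/2,\,2ga\vartheta]$, and $ga\vartheta=c_2a^2$ is small. The condition $\sin2\psi\ge1/2$ holds on two arcs covering one third of the circle. So, during each full turn, a loss occurs at no fewer than one twentieth of the multiples of $g$.

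If $c_2\le1/800$, the average gain in $\log\|w\|$ is at least $a^2\vartheta/800$ per $g$ rounds. An incomplete turn changes this estimate by a bounded amount. Hence
$$\log\|\Psi_K\|\ge\frac{a^2\vartheta K}{800g}-C=c\,\frac{\alpha^3K}{g^2}-C.\qquad∎$$
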